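# Minimax Rates for the Number of Principal Components in Network Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yan and Ma gave conditions under which a modified BIC recovers the number $K_0$ of principal components in a network functional linear model. We determine how far this result can be improved. We assume normal errors, fully observed independent curves, eigenvalues of order $k^{-\alpha}$ with the usual spacing, and either a nonnegative network effect or a weight matrix with real spectrum. The slope is bounded in $L^2$, $K_0\le K$, and the first $K_0$ coefficients have magnitude at least a known $\delta$, with $K\delta^2$ below a fixed constant. For Gaussian curves, the minimax error in estimating $K_0$ is of order
$$\min\Big\{K,\ \Big(\frac{K^{\alpha}}{n\delta^2}\Big)^{2}+\Big(\frac{K^{2}}{n\delta^2}\Big)^{2/5}\Big\}.$$
The last term is the cost of not knowing the eigenfunctions. Under fourth-moment conditions on the curves, consistent selection is possible if and only if $n\delta^2/K^{\max(\alpha,2)}\to\infty$. When $\alpha<2$, there is a range of $(K,\delta)$ in which every BIC-type criterion with a nonrandom penalty misses the Gaussian minimax rate by a power of $K$.

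*Key words and phrases:* Functional linear regression, functional principal components, information criterion, minimax lower bound, network, order selection.

## 1. Introduction

Functional linear regression relates a scalar response $Y_i$ to a random curve $Z_i$. For individuals linked by a network with weights $w_{ij}$, Yan and Ma (in press) proposed the model
$$Y_i=\int_{\mathcal I}Z_i(t)\beta(t)\,dt+\rho\sum_{j=1}^n w_{ij}Y_j+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
They fit it by functional principal component analysis (FPCA). Their Theorems 3 and 4 concern slopes spanned by the first $K_0$ population eigenfunctions, where $K_0\le K$ may diverge, and state that a modified BIC identifies $K_0$. If the eigenvalues decay like $k^{-\alpha}$ and $\delta$ is the smallest nonzero coefficient, their Conditions (C5) and (C10) require
$$K=o(n^{1/(4\alpha+6)})\qquad\text{and}\qquad n\delta^2/(K^{2\alpha+3}\log n)\to\infty.\tag{1.2}$$
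We ask what should replace (1.2), and how accurately $K_0$ can be estimated when it cannot be identified exactly.

Several neighbouring problems are well understood. Hall and Horowitz (2007) found the minimax rate for the slope, and Yan and Yao (2026) established minimax optimality of FPCA for discretely observed curves. Comte and Johannes (2012) and Brunel et al. (2016) choose a truncation level to minimize estimation or prediction risk. Hilgert et al. (2013) test whether the slope vanishes, and Li et al. (2013) select the rank of the predictor itself. Koltchinskii et al. (2020) efficiently estimate a single linear functional of a principal component. To our knowledge, no minimax rate for $K_0$ has been published. The difficulty is that $K_0$ is defined through unknown eigenfunctions, and a large coefficient spills over into many neighbouring sample components.

We make three contributions. First, for Gaussian curves we find the minimax rate for $K_0$, with no logarithmic gap. It contains a term with exponent $2/5$, whose lower bound holds even when $\beta$ is known. Second, under fourth-moment conditions of the kind used by Yan and Ma, we replace (1.2) by a necessary and sufficient condition. For $\alpha=2$ it is $n\delta^2/K^2\to\infty$, in place of $n\delta^2/(K^7\log n)\to\infty$. It allows $K=o(n^{1/3})$, in place of $K=o(n^{1/14})$. Third, we give a regime in which no nonrandom penalty makes an information criterion rate optimal. Our upper bounds take $\delta$ as known and assume that $\rho\ge0$ or that the weight matrix has real eigenvalues. The network may be sparse or dense and may contain hubs.

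Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material, which follows Section 4.

## 2. Model and Estimation

### 2.1 Model and eigenbasis representation

Let $Z_1,\dots,Z_n$ be fully observed independent copies of a centered random element $Z$ of $L^2(\mathcal I)$. Its covariance operator is $\Gamma=\sum_k\lambda_k\phi_k\otimes\phi_k$, where $\lambda_1>\lambda_2>\cdots$ and $\{\phi_k\}$ is an unknown orthonormal basis. Put $\xi_k=\langle Z,\phi_k\rangle$ and $b_k=\langle\beta,\phi_k\rangle$. The target is
$$K_0=\max\{k:b_k\ne0\}.$$
With $\mathbf W=(w_{ij})$ and $\mathbf S(r)=\mathbf I-r\mathbf W$, the vector $\mathbf U=\mathbf S(\rho)\mathbf Y$ has independent entries $U_i=\langle Z_i,\beta\rangle+\varepsilon_i$.

### 2.2 Estimation procedure

We remove the network effect with the quasi-likelihood estimator for a pure autoregression (Lee, 2004), ignoring the curves. With $\mathcal R$ the parameter interval for $\rho$, set
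$$\widehat\rho\in\arg\max_{r\in\mathcal R}\{\log\det\mathbf S(r)-n\log\|\mathbf S(r)\mathbf Y\|\},\qquad\widehat{\mathbf U}=\mathbf S(\widehat\rho)\mathbf Y.\tag{2.1}$$

We then test blocks of components for signal. A *window* is a set of integers $(a,a+D]\subset\{1,\dots,K\}$, where $D\in\{1,2,4,\dots\}$ and $a$ is a positive multiple of $D$. Fix an infinitely differentiable nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix three disjoint groups of $N=\lfloor n/3\rfloor$ nodes, numbered $0,1,2$.

**Step 1.** Let $\widetilde\lambda(t)$, $t\ge1$, linearly interpolate the ordered sample eigenvalues of group 0. For a window, put $a^*=a+\lceil D/2\rceil$ and
$$\mu_1=\widetilde\lambda(a^*+\tfrac D4),\quad\mu_2=\widetilde\lambda(a^*+\tfrac D8),\quad\mu_3=\widetilde\lambda(a^*-\tfrac D8),\quad\mu_4=\widetilde\lambda(a^*-\tfrac D4).$$
Define the filter
$$f(x)=\chi\Big(\frac{x-\mu_1}{\mu_2-\mu_1}\Big)-\chi\Big(\frac{x-\mu_3}{\mu_4-\mu_3}\Big),$$
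with $f=0$ unless $0<\mu_1<\dots<\mu_4$.

**Step 2.** For $r=1,2$, with sums taken over group $r$, compute
$$\widehat\Gamma_r=\frac1N\sum_iZ_i\otimes Z_i,\qquad\widehat V_r=f(\widehat\Gamma_r)\widehat\Gamma_r^{-1}\,\frac1N\sum_iZ_i\widehat U_i.$$
Here $f(x)/x$ is taken to be zero at $x=0$.

**Step 3.** Call the window *active* if $\langle\widehat V_1,\widehat V_2\rangle\ge D\delta^2/40$.

Cross-products of split samples are a classical device for quadratic functionals (Bickel and Ritov, 1988). Here they cancel most of the spillover.

### 2.3 Selection of the number of principal components

For $d\in\{1,2,4,\dots\}$, call $m\in\{1,\dots,K\}$ *$d$-admissible* if, for every $D\ge d$:

- all windows of length $D$ inside $(m-4D,m]$ are active;
- all windows of length $D$ inside $(m,m+4D]$ are inactive.

Take the smallest $d$ for which a $d$-admissible value exists, and let $\widehat K$ be the smallest such value. The procedure does not use $\alpha$, the error variance or the norm of $\beta$.

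Two further selectors use the eigenpairs $(\widehat\lambda_k,\widehat\phi_k)$ of the full sample. Let $\mathbf e_k=(n\widehat\lambda_k)^{-1/2}(\langle Z_i,\widehat\phi_k\rangle)_{i\le n}$, which are orthonormal vectors. The least squares coefficients are $\widehat b_k=(n\widehat\lambda_k)^{-1/2}\mathbf e_k^{\mathrm T}\widehat{\mathbf U}$, with $\widehat b_k=0$ if $\widehat\lambda_k=0$. Define the voting rule
$$\widehat K_{\rm V}\in\arg\max_{1\le m\le K}\sum_{k\le m}\{1(|\widehat b_k|\ge\delta/2)-1/2\}.$$
With $\mathrm{SSE}_m=\|\widehat{\mathbf U}\|^2-\sum_{k\le m}(\mathbf e_k^{\mathrm T}\widehat{\mathbf U})^2$, define
$$\widehat K_{\rm IC}\in\arg\min_{1\le m\le K}\{\log(\mathrm{SSE}_m/n)+\mathrm{pen}_n(m)\}.$$
The penalty may be any nonrandom function. This includes the AIC, BIC, BIC\* and BIC\*\* penalties of Yan and Ma.

## 3. Theoretical Properties

Fix $\alpha>1$, $R>0$, $C_0\ge3$, $\bar\rho\in(0,1)$ and a real number $\nu$ with $s:=\alpha+2\nu>1$. The letters $c,C$ denote positive constants that do not depend on $n$, $K$, $\delta$ or $\mathbf W$. Throughout, $K=K_n\ge2$ and $\delta=\delta_n>0$ are given sequences with
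$$\delta^2\sum_{k\le K}k^{2\nu}\le R^2/4.\tag{3.1}$$
We use the following conditions.

**(A1)** The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the curves, with $C_0^{-1}\le\sigma\le C_0$.

**(A2)** For all $k$, $C_0^{-1}k^{-\alpha}\le\lambda_k\le C_0k^{-\alpha}$ and $\lambda_k-\lambda_{k+1}\ge C_0^{-1}k^{-\alpha-1}$.

**(A3)** $1\le K_0\le K$, $\min_{k\le K_0}|b_k|\ge\delta$ and $\sum_kk^{2\nu}b_k^2\le R^2$.

**(A4)** The known matrix $\mathbf W$ is nonnegative, with zero diagonal and row sums at most one, and $\rho\in\mathcal R$. Either $\mathcal R=[0,\bar\rho]$, or $\mathcal R=[-\bar\rho,\bar\rho]$ and $\mathbf W$ has real eigenvalues.

**(A5)** $E\xi_k^4\le C_0\lambda_k^2$ for all $k$, $E(\xi_k\xi_l\xi_j^2)=0$ for all $j$ and $k\ne l$, and $E\langle Z,\beta\rangle^4\le C_0^3R^4$.

For any given sequence of networks, let $\mathcal P_n$ be the set of distributions satisfying (A1)–(A5). Let $\mathcal G_n$ be the subset with Gaussian curves, for which (A5) is automatic.

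**Remark 1.** Condition (A2) is Condition (C2) of Yan and Ma, and (A5) follows from their (C1), up to constants. Their selection theorems bound only the $L^2$ norm of $\beta$, which corresponds to $\nu=0$. Inequality (3.1) says that the order $K_0=K$ is feasible with room to spare. A row-normalized undirected network has real eigenvalues, so (A4) then allows either sign of $\rho$.

Define
$$\psi_1=\Big(\frac{K^\alpha}{n\delta^2}\Big)^2,\qquad\psi_2=\Big(\frac{K^{2-2\nu}}{n\delta^2}\Big)^{2/5},\qquad\Psi_n=\min(K,\psi_1+\psi_2).$$

**Theorem 1.** *Along any sequence of sample sizes on which $\Psi_n$ is bounded away from zero,*
$$\liminf_n\ \inf_{\check K}\ \sup_{P\in\mathcal G_n}P(|\check K-K_0|\ge\Psi_n/8)>0,$$
*where the infimum is over all estimators. This holds even if $\rho$, $\sigma$ and the eigenvalues are known. When $\psi_2>\psi_1$, it holds even if the function $\beta$ is also known.*

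**Theorem 2.** *The estimator $\widehat K$ satisfies*
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal G_n}P(|\widehat K-K_0|>M\Psi_n)=0.$$

Thus $\Psi_n$ is the minimax rate over $\mathcal G_n$, and it is the same for every network allowed by (A4). For $\nu=0$ and $1<\alpha<2$ there are four regimes.

| Range of $x=n\delta^2$ | Minimax error |
|---|---|
| $x\le K^{\alpha-1/2}$ | $K$ |
| $K^{\alpha-1/2}\le x\le K^{(5\alpha-2)/4}$ | $(K^\alpha/x)^2$ |
| $K^{(5\alpha-2)/4}\le x\le K^2$ | $(K^2/x)^{2/5}$ |
| $x/K^2\to\infty$ | exact recovery |

The exponent $2/5$ has a simple heuristic explanation. A coefficient of order one at $K_0\asymp K$ adds variance of order $K^2/(nj^2)$ to the sample coefficient $j$ places further on. Against this background, $d$ further coefficients of size $\delta$ become detectable when $\sum_{j\le d}(n\delta^2j^2/K^2)^2$ is of order one. This gives $d^5\asymp\{K^2/(n\delta^2)\}^2$.

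Exact recovery does not need Gaussian curves.

**Theorem 3.** *An estimator with $\sup_{P\in\mathcal P_n}P(\check K\ne K_0)\to0$ exists if and only if*
$$\frac{n\delta^2}{K^\alpha+K^{2-2\nu}}\to\infty.\tag{3.2}$$
*Under (3.2), $\widehat K_{\rm V}$ is such an estimator.*

For $\nu=0$ and $\delta^2\asymp1/K$, the largest order of magnitude allowed by (3.1), condition (3.2) reads $K=o(n^{1/\max(\alpha+1,3)})$.

Finally, information criteria cannot attain the rate $\Psi_n$ in general.

**Theorem 4.** *Suppose that $K^{4\alpha+2}=o(n)$, $\psi_1\le1$ and $\psi_2\to\infty$. There is $c>0$ such that, for every sequence of nonrandom penalties,*
$$\sup_{P\in\mathcal G_n}P(|\widehat K_{\rm IC}-K_0|\ge c\,\Psi_n^{5/4})\to1.$$
*The same holds if the criterion uses the true $\rho$ in place of $\widehat\rho$.*

These hypotheses can be met whenever $1<s<2$. For example, take $\nu=0$, $\alpha<2$, $n\delta^2=K^\alpha$ and $K$ a small power of $n$. The minimax error is then of order $K^{2(2-\alpha)/5}$, while every such criterion has worst-case error at least of order $K^{(2-\alpha)/2}$.

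## 4. Conclusion and Discussion

Regression noise and uncertainty about the eigenfunctions limit the estimation of $K_0$ at different rates. For Gaussian curves we have matched both, and under (A4) the unknown network effect adds nothing to the rate. A residual sum of squares counts spillover as signal, which is why changing the penalty cannot repair an information criterion.

Several questions remain open. Below the threshold (3.2), our upper bound needs Gaussian curves, and we do not know the rate under (A5) alone. Our estimators use $\delta$. We have also not treated $s\le1$, discretely observed curves, or negative $\rho$ when $\mathbf W$ has nonreal eigenvalues.

## Supplementary Material

Throughout, $n$ is large and all stochastic orders are uniform over the class considered. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Hilbert–Schmidt norm, and $\preceq$ for the semidefinite order.

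### S1. Auxiliary lemmas

By (3.1), $\delta^2\le CK^{-1-2\nu}$, so $\psi_1^{1/2}\ge cK^{1+s}/n$. Put $\gamma=(s-1)/(s+1)$. For every $D\ge\max(1,\psi_1)$,
$$\frac{K^2}{n\sqrt D}\le C\min(K^2/n,\,K^{1-s})\le Cn^{-\gamma}.\tag{S.1}$$
If also $D\le K$, this gives $K=o(n)$.

**Lemma 1.** *Over $\mathcal P_n$, $\|\widehat{\mathbf U}-\mathbf U\|=O_p(1)$.*

*Proof.* We may assume $\mathbf W\ne0$. Put $\mathbf G_r=\mathbf W\mathbf S(r)^{-1}$ and $\widehat p=\sqrt n/\|\widehat{\mathbf U}\|$. The matrix $\widehat p\,\mathbf S(\widehat\rho)$ maximizes $\log\det\mathbf B-\|\mathbf B\mathbf Y\|^2/2$ over the convex cone $\{p\mathbf S(r):p>0,\ r\in\mathcal R\}$.

On this cone, each second directional derivative of $\log\det$ has the form $-\operatorname{tr}\{(x\mathbf I+y\mathbf G_r)^2\}$ with $x,y$ real. The trace is nonnegative if $\mathbf W$ has real eigenvalues. It is also nonnegative if $r\ge0$, because the entries of $\mathbf G_r$ are then nonnegative. Hence $\log\det$ is concave on the cone.

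Let $\tau^2=EU_1^2\asymp1$, $\boldsymbol\zeta=\mathbf U/\tau$ and $\kappa=\widehat p\,\tau$. The matrix $\mathbf H=\kappa\mathbf S(\widehat\rho)\mathbf S(\rho)^{-1}-\mathbf I$ lies in the span of $\mathbf I$ and $\mathbf G_\rho$. Concavity gives $\log\det(\mathbf I+\mathbf H)\le\operatorname{tr}\mathbf H$. Comparing the maximizer with $\mathbf S(\rho)/\tau$ therefore yields
$$\|\mathbf H\boldsymbol\zeta\|^2\le2|\boldsymbol\zeta^{\mathrm T}\mathbf H\boldsymbol\zeta-\operatorname{tr}\mathbf H|.$$
Take an orthonormal basis $\mathbf H_1=\mathbf I/\sqrt n$, $\mathbf H_2$ of that span. Since $E\zeta_1^4\le C$, each $\boldsymbol\zeta^{\mathrm T}\mathbf H_j\boldsymbol\zeta$ has bounded variance. So the right side is $O_p(1)\|\mathbf H\|_F$.

Next, $\|\mathbf H_1\boldsymbol\zeta\|^2=1+o_p(1)$, and $\langle\mathbf H_1\boldsymbol\zeta,\mathbf H_2\boldsymbol\zeta\rangle=o_p(1)$ because $\operatorname{tr}\mathbf H_2=0$. Let $h_i$ be the singular values of $\mathbf H_2$, so that $\sum h_i^2=1$. Anderson's inequality given the curves, followed by an exponential Markov bound, gives
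$$P(\|\mathbf H_2\boldsymbol\zeta\|^2\le t)\le P(\|\mathbf H_2\boldsymbol\varepsilon\|^2\le t\tau^2)\le e\prod_i(1+ch_i^2/t)^{-1/2}\le C\sqrt t.$$
Thus the Gram matrix of $\mathbf H_1\boldsymbol\zeta,\mathbf H_2\boldsymbol\zeta$ has an $O_p(1)$ inverse, and $\|\mathbf H\|_F^2\le O_p(1)\|\mathbf H\boldsymbol\zeta\|^2$. It follows that $\|\mathbf H\|_F=O_p(1)$ and $\|\kappa\widehat{\mathbf U}-\mathbf U\|=\tau\|\mathbf H\boldsymbol\zeta\|=O_p(1)$.

The eigenvalues $\omega_i$ of $\mathbf W$ satisfy $|\omega_i|\le1$ and $\sum\omega_i=0$. Those of $\mathbf H$ are $\{\kappa-1-(\kappa\widehat\rho-\rho)\omega_i\}/(1-\rho\omega_i)$, and the numerators average to $\kappa-1$. Schur's inequality gives $n(\kappa-1)^2\le4\|\mathbf H\|_F^2$. As $\|\mathbf U\|=O_p(\sqrt n)$, the lemma follows. ∎

We next use weighted perturbation bounds, in the spirit of Mas and Ruymgaart (2015) and Jirak and Wahl (2023). Let $\widehat\Gamma$ be a sample covariance operator with eigenpairs $(\widehat\lambda_k,\widehat\phi_k)$, and put $\Delta=\widehat\Gamma-\Gamma$. Consider
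$$1\le D\le a,\quad\mu\asymp a^{-\alpha},\quad c\mu D/a\le g\le C\mu,\quad z=\mu+\mathrm ig,\quad\Theta=|\Gamma-z|^{-1/2}.\tag{S.2}$$
Then
$$\max_k\frac{\lambda_k}{|\lambda_k-z|}\le\frac{Ca}D,\qquad\sum_k\frac{\lambda_k}{|\lambda_k-z|}\le Ca\log(2a),\qquad\sum_k\frac{\lambda_k}{|\lambda_k-z|^2}\le\frac{Ca^2}{\mu D}.\tag{S.3}$$
To see this, split the eigenvalues into three groups using (A2). At most $Ca$ of them exceed $2\mu$. Those below $\mu/2$ sum to at most $Ca\mu$. The rest number at most $Ca$, and the $j$th of them on either side of $\mu$ has $|\lambda_k-z|\ge c(j+D)\mu/a$. Summing over the groups gives (S.3).

For $\epsilon<1$ we also have
$$\|\Theta\Delta\Theta\|\le\epsilon\quad\Longrightarrow\quad|\widehat\lambda_k-\lambda_k|\le\epsilon|\lambda_k-z|\ \text{ for all }k.\tag{S.4}$$
Indeed, the hypothesis says that $\pm\Delta\preceq\epsilon|\Gamma-z|$. The maps $x\mapsto x\pm\epsilon|x-z|$ are increasing, so the max–min principle applies.

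**Lemma 2.** *Let $\widehat\Gamma$ be based on $N$ Gaussian curves. Assume (A2), (S.2), $D\ge\psi_1$ and $a\le K$. There is a nonrandom operator $\Omega$, diagonal in $\{\phi_k\}$, with $\operatorname{tr}(\Gamma\Omega)\le Ca^2/(\mu D)$, such that on an event $\mathcal E_z$ of probability at least $1-\exp(-n^{\gamma/2})$,*
$$\|\Theta\Delta\Theta\|\le\epsilon:=Cn^{-\gamma/4},\qquad\Gamma+\mu\preceq2(\widehat\Gamma+\mu),\qquad|\widehat\Gamma-z|^{-2}\preceq\Omega.$$

*Proof.* We use Corollary 2 of Koltchinskii and Lounici (2017). For $N$ independent centered Gaussian vectors with covariance $\Sigma$, and $t\ge1$, it states that with probability at least $1-e^{-t}$,
$$\|\widehat\Sigma-\Sigma\|\le C\{(\|\Sigma\|q/N)^{1/2}+q/N\},\qquad q=\operatorname{tr}\Sigma+t\|\Sigma\|.$$
Take $\Sigma=\Theta\Gamma\Theta$ and $t=n^{\gamma/2}$. By (S.3) and (S.1), both $\|\Sigma\|q/N$ and $q/N$ are at most $Cta^2/(nD)\le Cn^{-\gamma/2}$. This proves the first claim. The second follows because $|\Gamma-z|\preceq C(\Gamma+\mu)$.

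The operator $\Theta(\Gamma-z)\Theta$ is unitary. A Neumann series therefore gives $(\widehat\Gamma-z)^{-1}=(\Gamma-z)^{-1}+\Theta Q\Theta$ with $\|Q\|\le2\epsilon$. Since $\|\Theta\|^2\le1/g$, we may take
$$\Omega=2|\Gamma-z|^{-2}+8\epsilon^2g^{-1}|\Gamma-z|^{-1}.$$
The trace bound follows from (S.3) and $\epsilon^2\log(2a)\le C$. ∎

### S2. Proof of Theorem 1

We use mixtures over random signs (Ingster and Suslina, 2003). Take $\rho=0$, $\sigma=1$, $\lambda_k=k^{-\alpha}$ and a fixed basis $\{\phi_k\}$. Put $d=\lceil\Psi_n/4\rceil\le K/2$ and $m=K-d$. In this section constants may depend on the lower bound for $\Psi_n$, so $d\le C\max(\psi_1,\psi_2)$.

We construct $P_0\in\mathcal G_n$ with $K_0=m$, and $P_\theta\in\mathcal G_n$ with $K_0=K$ for $\theta\in\{-1,1\}^d$. Let $L_\theta=dP_\theta/dP_0$, and let $\theta,\theta'$ be independent and uniform. It suffices to show that
$$E_{\theta,\theta'}E_0(L_\theta L_{\theta'})\le C.\tag{S.5}$$
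Indeed, the mixture $\bar P$ of the $P_\theta$ then satisfies $\bar P(A)\le\{CP_0(A)\}^{1/2}$ for every event $A$. So $P_0(A)+\bar P(A^c)\ge c$, and we take $A=\{\check K\ge m+d/2\}$.

**Case 1: $\psi_1\ge\psi_2$.** Keep $\Gamma$ fixed. Use the slope $\delta\sum_{k\le m}\phi_k$ under $P_0$, and add $\delta\sum_{j\le d}\theta_j\phi_{m+j}$ under $P_\theta$. Put
$$x=\delta^2\sum_{j\le d}\lambda_{m+j}\theta_j\theta_j',\qquad y=\delta^2\sum_{j\le d}\lambda_{m+j}.$$
Then $ny^2\le C(d/\psi_1)^{1/2}d^{3/2}\delta^2K^{-\alpha}\le CK^{1/2-s}\le C$, so $|x|\le y\to0$. Gaussian integration gives
$$E_0(L_\theta L_{\theta'})=\{(1-x)^2-y^2\}^{-n/2}\le\exp(nx+Cny^2).$$
Since $E_{\theta,\theta'}e^{nx}\le\exp(Cd/\psi_1)\le C$, (S.5) holds.

**Case 2: $\psi_2>\psi_1$.** Now we keep the slope fixed and rotate the eigenfunctions. Let
$$\beta=\delta\sum_{k<m}\phi_k+b\phi_m,\qquad b^2=\tfrac12R^2m^{-2\nu}+(d+1)\delta^2,\qquad\vartheta=\delta\sqrt d/b<1.$$
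Identify $\phi_m,\dots,\phi_K$ with the coordinate vectors $e_0,\dots,e_d$. Put $u=d^{-1/2}\sum_{j\ge1}\theta_je_j$ and
$$H=(\sqrt{1-\vartheta^2}-1)(e_0e_0^{\mathrm T}+uu^{\mathrm T})+\vartheta(e_0u^{\mathrm T}-ue_0^{\mathrm T}).$$
The matrix $I+H$ is a rotation. Under $P_\theta$, replace $\phi_{m+j}$ by $(I+H)e_j$ for $0\le j\le d$, keeping the eigenvalues.

The coefficients of $\beta$ at positions $m,\dots,K$ become $(b^2-d\delta^2)^{1/2},\delta\theta_1,\dots,\delta\theta_d$. Condition (A3) holds under $P_\theta$ by (3.1). It holds under $P_0$ because, in addition, $dm^{2\nu}\le\sum_{k\le K}k^{2\nu}$. The law of the responses given the curves is unchanged, so $L_\theta$ involves only the curves.

Put $\eta=d/K$. On the block, $\Gamma=\lambda_m(I-\Lambda)$, where $\Lambda$ is diagonal, $\Lambda_{00}=0$ and $0\le\Lambda_{jj}\le C\eta$. The covariance changes by
$$\Gamma_\theta-\Gamma=-\lambda_m(H\Lambda+\Lambda H^{\mathrm T}+H\Lambda H^{\mathrm T}).$$
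For $j,k\ge1$ we have $|H_{00}|\le\vartheta^2$, $|H_{0j}|=|H_{j0}|=\vartheta/\sqrt d$ and $|H_{jk}|\le\vartheta^2/d$. With $\theta_0=1$, the matrix $X_\theta=\Gamma^{-1/2}(\Gamma_\theta-\Gamma)\Gamma^{-1/2}$ thus has entries $\theta_j\theta_kx_{jk}$, where $x_{jk}$ does not depend on $\theta$ and
$$|x_{00}|\le C\eta\vartheta^2,\qquad|x_{0j}|\le C\eta\vartheta/\sqrt d,\qquad|x_{jk}|\le C\eta\vartheta^2/d\qquad(j,k\ge1).$$

We have $\vartheta^2\le C\delta^2dK^{2\nu}$. Also, (S.1) with $D=\max(1,\psi_2)$ gives $K^2/n\le C\psi_2^{1/2}$. Therefore
$$\frac{n\eta^2\vartheta^2}{\sqrt d}\le C\Big(\frac d{\psi_2}\Big)^{5/2}\le C,\qquad n\eta^2\vartheta^4\le C\Big(\frac d{\psi_2}\Big)^5\frac{K^2}{nd}\le C.\tag{S.6}$$
In particular, $\|X_\theta\|_F^4\le C\eta^4\vartheta^4\le C/n$.

Gaussian integration gives $E_0(L_\theta L_{\theta'})=\det(I-X_\theta X_{\theta'})^{-n/2}$. Since $-\log\det(I-A)\le\operatorname{tr}A+\|A\|_F^2$ when $\|A\|_F\le1/2$,
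$$E_0(L_\theta L_{\theta'})\le\exp\Big(n\sum_{j\ge1}x_{0j}^2\theta_j\theta_j'+Cn\eta^2\vartheta^4\Big).$$
The average over signs is at most $\exp(Cn^2\eta^4\vartheta^4/d+Cn\eta^2\vartheta^4)$, which is bounded by (S.6). ∎

### S3. Proof of Theorem 2

Consider a window $(a,a+D]$ with $D\ge\psi_1$, and put $g_0=Da^{-\alpha-1}$. Apply Lemma 2 and (S.4) to group 0 with $z=\lambda_k+\mathrm ig_0$, for $a\le k\le a+D+1$. By a union bound, with probability tending to one, $|\widetilde\lambda(k)-\lambda_k|\le Cn^{-\gamma/4}g_0$ for all these indices and all such windows.

We condition on a realization of group 0 with this property, so that $f$ is nonrandom. By (A2), for each integer $k$ with $|k-a^*|\le D/16$,
$$\lambda_{a+D+1}<\mu_1<\mu_2<\lambda_k<\mu_3<\mu_4<\lambda_a,\quad\text{with all gaps at least }cg_0.\tag{S.7}$$
There are at least $D/16$ such *central* indices, and all lie in the window.

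Let $V_r$ be $\widehat V_r$ computed with $\mathbf U$ in place of $\widehat{\mathbf U}$. Then $V_1$ and $V_2$ are independent copies of
$$V=f(\widehat\Gamma)\beta+f(\widehat\Gamma)\widehat\Gamma^{-1}N^{-1}\sum_iZ_i\varepsilon_i.$$
Define
$$v_D=\frac{K^\alpha+K^{2-2\nu}/D^2}{n},\qquad B=a^2\sum_kb_k^2\min\{1,(k/a)^\alpha\}.$$
For $k\le K$, the quantity $a^2k^{-2\nu}\min\{1,(k/a)^\alpha\}$ is at most $\max(a^{2-\alpha},a^{2-2\nu},k^{2-2\nu})$. Hence $B\le R^2(K^\alpha+K^{2-2\nu})$ and $B/(nD^2)\le Cv_D$.

**Lemma 3.** *$\|\operatorname{cov}V\|\le Cv_D$ and $\operatorname{tr}(\operatorname{cov}V)\le CDv_D$.*

*Proof.* The error term has conditional mean zero and contributes $\sigma^2N^{-1}E\{f(\widehat\Gamma)^2\widehat\Gamma^{-1}\}$ to the covariance. Its norm is at most $Ca^\alpha/n$. The rank of $f(\widehat\Gamma)$ is always at most $N$. By Lemma 2, (S.4) and (S.7), it is at most $D$ outside an event of probability $2\exp(-n^{\gamma/2})$. So the trace is at most $CDa^\alpha/n$.

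It remains to treat $F(\widehat\Gamma)\beta$, where $F(x)=\chi\{(x-\mu)/g\}$ is either term of $f$. The pair $(\mu,g)$ satisfies (S.2). Write $F[x,y]=\{F(x)-F(y)\}/(x-y)$, with $F[x,x]=F'(x)$. We claim that
$$|F[x,y]|\le\frac{C\mu}{|x-z|\,(y+\mu)},\qquad x,y\ge0.\tag{S.8}$$
First, $|F[x,y]|\le C/|x-z|$. For $|x-\mu|\le2g$ this follows from $|F'|\le C/g$. For other $x$, $F(x)\ne F(y)$ forces $|x-y|\ge|x-\mu|/2$. This proves (S.8) when $y\le2(\mu+g)$. For larger $y$, $F(x)\ne F(y)$ forces $x\le\mu+g$. Then $|F[x,y]|\le2/y$ and $|x-z|\le C\mu$, which proves the claim.

We use two standard facts.

- The Gaussian Poincaré inequality: $\operatorname{var}\Phi\le E\sum_i\|\Gamma^{1/2}\nabla_{Z_i}\Phi\|^2$ for bounded, continuously differentiable $\Phi(Z_1,\dots,Z_N)$.
- The Daleckii–Krein formula: in an eigenbasis of $\widehat\Gamma$, the derivative of $F(\widehat\Gamma)$ multiplies entry $(j,l)$ of a perturbation by $F[\widehat\lambda_j,\widehat\lambda_l]$.

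The eigenbasis here includes the kernel of $\widehat\Gamma$. For a unit vector $u$, define $A_u$ by
$$A_u\widehat\phi_l=\langle\beta,\widehat\phi_l\rangle\,F[\widehat\Gamma,\widehat\lambda_l]\,u.$$
The gradient of $\langle u,F(\widehat\Gamma)\beta\rangle$ in $Z_i$ is $N^{-1}(A_u+A_u^*)Z_i$. Hence
$$\operatorname{var}\langle u,F(\widehat\Gamma)\beta\rangle\le\frac2N\,EJ_u,\qquad J_u=\|\Gamma^{1/2}A_u\widehat\Gamma^{1/2}\|_F^2+\|\widehat\Gamma^{1/2}A_u\Gamma^{1/2}\|_F^2.$$

On $\mathcal E_z$, Lemma 2 gives $\Gamma\preceq2(\widehat\Gamma+\mu)$ and
$$\mu\langle\beta,(\widehat\Gamma+\mu)^{-1}\beta\rangle\le2\mu\langle\beta,(\Gamma+\mu)^{-1}\beta\rangle\le CB/a^2.$$
Together with (S.8), this yields
$$J_u\le4\|(\widehat\Gamma+\mu)^{1/2}A_u(\widehat\Gamma+\mu)^{1/2}\|_F^2\le C\sup_{x\ge0}\frac{x+\mu}{|x-z|^2}\cdot\frac{\mu B}{a^2}\le\frac{CB}{D^2}.$$
Summing instead over $u$ in a fixed orthonormal basis, we obtain on $\mathcal E_z$
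$$\sum_uJ_u\le2\sum_l(\widehat\lambda_l+\mu)\langle\beta,\widehat\phi_l\rangle^2\operatorname{tr}\{(\Gamma+\widehat\Gamma)F[\widehat\Gamma,\widehat\lambda_l]^2\}\le C\operatorname{tr}\{(\Gamma+\widehat\Gamma)\Omega\}\frac{\mu B}{a^2}.$$
The right side has expectation at most $CB/D$.

Off $\mathcal E_z$ we use $\sum_uJ_u\le Cg^{-2}\|\beta\|^2\operatorname{tr}\widehat\Gamma$. Its second moment is at most polynomial in $n$, so by Cauchy–Schwarz this event contributes $o(1)$ to the expectations. Since $v_D\ge1/n$ and $B/(nD^2)\le Cv_D$, both bounds follow. ∎

**Lemma 4.** *If $K_0\le a$, then $\|EV\|^2\le C\sqrt D\,v_D$. If $K_0\ge a+D$, then $\|EV\|^2\ge D\delta^2/20$.*

*Proof.* The law of $Z$ is invariant under a change of sign of any score. So $Ef(\widehat\Gamma)$ is diagonal in $\{\phi_k\}$, with entries $m_k\in[0,1]$, and $\|EV\|^2=\sum_kb_k^2m_k^2$.

Let $\mu\in\{\mu_2,\mu_3,\mu_4\}$ and $z=\mu+\mathrm ig_0$, and suppose that $|\lambda_k-\mu|\ge cg_0$. Let $\Pi$ be the spectral projection of $\widehat\Gamma$ onto the closed half-line with endpoint $\mu$ that excludes $\lambda_k$. For $x\ge0$ in that half-line,
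$$|x-z|/|x-\lambda_k|\le C\min(1,\mu/\lambda_k).$$
Since $(\widehat\Gamma-\lambda_k)\phi_k=\Delta\phi_k$, on $\mathcal E_z$ we have
$$\|\Pi\phi_k\|^2\le C\min(1,\mu/\lambda_k)^2\langle\Delta\phi_k,\Omega\Delta\phi_k\rangle.$$
The inner product has mean at most $2\lambda_k\operatorname{tr}(\Gamma\Omega)/N$. Absorbing the exponentially small probability of $\mathcal E_z^c$, we get
$$E\|\Pi\phi_k\|^2\le C\min(1,\mu/\lambda_k)\frac{a^2}{nD}.\tag{S.9}$$

For $k\le a$, take $\mu=\mu_4$ to get $m_k\le C(k/a)^\alpha a^2/(nD)$. If $K_0\le a$, then by (S.1),
$$\|EV\|^2\le C\,\frac{a^2}n\cdot\frac B{nD^2}\le C\sqrt D\,v_D.$$
For central $k$, take $\mu=\mu_2$ and $\mu=\mu_3$ to get $m_k\ge1-Cn^{-\gamma}$. If $K_0\ge a+D$, each of these indices has $|b_k|\ge\delta$, and there are at least $D/16$ of them. This proves the second claim. ∎

*Completion of the proof.* Fix $L\ge1$ and a large $M$. Put $\psi=\psi_1+\psi_2$, and let $d$ be the least element of $\{1,2,4,\dots\}$ with $d\ge M\psi$. For $D\ge d$,
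$$\frac{v_D}{\sqrt D\,\delta^2}=\Big(\frac{\psi_1}D\Big)^{1/2}+\Big(\frac{\psi_2}D\Big)^{5/2}\le2\Big(\frac\psi D\Big)^{1/2}.\tag{S.10}$$

Write $q=\|EV\|^2$ and $\Sigma=\operatorname{cov}V$. The variable $\langle V_1,V_2\rangle$ has mean $q$. By Lemma 3, its variance is
$$2\langle EV,\Sigma EV\rangle+\operatorname{tr}\Sigma^2\le C(qv_D+Dv_D^2).$$
On the event $\mathcal A=\{\|\widehat{\mathbf U}-\mathbf U\|\le L\}$ we have $\|\widehat V_r-V_r\|\le L(N\mu_1)^{-1/2}\le CL\sqrt{v_D}$. This bound is pointwise, so the dependence of $\widehat\rho$ on all three groups does not matter. Using $E\|V\|^2\le q+CDv_D$, we obtain
$$E\{(\langle\widehat V_1,\widehat V_2\rangle-q)^21_{\mathcal A}\}\le CL^4(qv_D+Dv_D^2).$$

Call the window *misclassified* if it is active with $K_0\le a$, or inactive with $K_0\ge a+D$. When $K_0\le a$, Lemma 4 and (S.10) give $q\le D\delta^2/80$ for large $M$. In both cases, misclassification therefore requires a deviation from $q$ of at least $\max(q/2,D\delta^2/80)$. By Chebyshev's inequality and (S.10), it occurs together with $\mathcal A$ with probability at most $CL^4(\psi/D)^{1/2}$.

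The admissibility of $K_0$ involves at most eight windows of each length. Summing over $D=d,2d,\dots$ and removing the conditioning,
$$P(K_0\text{ is not }d\text{-admissible})\le P(\mathcal A^c)+CL^4M^{-1/2}+o(1).$$

If $K_0$ is $d$-admissible, then so is $\widehat K$. Suppose that two $d$-admissible values satisfy $m'-m\ge2d-1$. Then $(m,m']$ contains a window of length $d$. Take a longest window inside $(m,m']$, of length $D\ge d$. Maximality gives $m'-m<4D$. This window must be inactive because $m$ is admissible, and active because $m'$ is, a contradiction.

Thus $|\widehat K-K_0|\le\min(K,2d-2)$. Either $d=1$ or $d<2M\psi$, so this is at most $4M\Psi_n$. Let $n\to\infty$, then $M\to\infty$, and then $L\to\infty$, using Lemma 1. ∎

### S4. Proof of Theorem 3

Condition (3.2) is equivalent to $\Psi_n\to0$, so necessity follows from Theorem 1. Now assume (3.2). By (S.1), $K^2/n\le Cn^{-\gamma}$. We use the full sample and the identity
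$$\widehat b_j=\langle\beta,\widehat\phi_j\rangle+(n\widehat\lambda_j)^{-1/2}\mathbf e_j^{\mathrm T}(\boldsymbol\varepsilon+\widehat{\mathbf U}-\mathbf U).\tag{S.11}$$
By (A5), every finite linear combination $u$ of the $\phi_k$ satisfies
$$E\langle\Delta u,\phi_l\rangle^2\le C\lambda_l\langle u,\Gamma u\rangle/n.\tag{S.12}$$

For $j\le K$, take $a=j$, $D=1$, $\mu=\lambda_j$ and $g=j^{-\alpha-1}$ in (S.2). Put $\epsilon_j=\|\Theta\Delta\Theta\|_F$. By (S.12) and (S.3), $E\epsilon_j^2\le Cj^2\log^2(2j)/n$. Call $j$ *regular* if $\epsilon_j\le1/\log n$. Each index is irregular with probability at most $Cn^{-\gamma}\log^4n$.

Let $j$ be regular. By (S.4), $|\widehat\lambda_j-\lambda_j|\le\epsilon_jg$. Write $\widehat\phi_j=\kappa_j\phi_j+h_j$ with $\kappa_j\ge0$ and $h_j\perp\phi_j$. Put $Q=\sum_{k\ne j}(\lambda_j-\lambda_k)^{-1}\phi_k\otimes\phi_k$. The eigenvalue equation gives
$$h_j=\kappa_jQ\Delta\phi_j+Q\Delta h_j-(\widehat\lambda_j-\lambda_j)Qh_j.\tag{S.13}$$
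We have $\|\Theta^{-1}Q\Theta^{-1}\|\le C$, $\|Q\|\le C/g$ and $\|\Theta^{-1}\phi_j\|=\sqrt g$. So (S.13) implies $\|\Theta^{-1}h_j\|\le C\epsilon_j(\sqrt g+\|\Theta^{-1}h_j\|)$. Hence $\|\Theta^{-1}h_j\|\le C\epsilon_j\sqrt g$, $\|h_j\|\le C\epsilon_j$ and $\kappa_j\ge7/8$.

Taking the inner product of (S.13) with $\beta$ gives
$$|\langle\beta,h_j\rangle|\le|\langle\Delta Q\beta,\phi_j\rangle|+C\epsilon_j\sqrt g\,\|\Theta\Delta Q\beta\|+C\epsilon_j^2g\|Q\beta\|.$$
In each of the last two terms, bound one factor $\epsilon_j$ by $1/\log n$. Then (S.12), (S.3) and $gj\asymp\lambda_j$ give
$$E\{\langle\beta,h_j\rangle^21(j\text{ regular})\}\le\frac Cn\sum_{k\ne j}b_k^2\frac{\lambda_j(\lambda_j+\lambda_k)}{(\lambda_j-\lambda_k)^2}.$$
For fixed $k$, the fractions sum over $j\ne k$ to at most $Ck^2$. This follows from (S.3) with $a=k$, $D=1$, and from $\lambda_j+\lambda_k\le|\lambda_j-\lambda_k|+2\lambda_k$. The total over $j\le K$ is therefore at most
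$$Cn^{-1}\sum_kk^2b_k^2\le C(1+K^{2-2\nu})/n=o(\delta^2).$$

With probability tending to one, every regular $j$ thus has $|\langle\beta,h_j\rangle|\le\delta/8$. By Lemma 1 and (3.2), the term in (S.11) involving $\widehat{\mathbf U}-\mathbf U$ is also at most $\delta/8$ for every regular $j$. The vote $1(|\widehat b_j|\ge\delta/2)$ of a regular index then equals $1(j\le K_0)$ unless
$$|(n\widehat\lambda_j)^{-1/2}\mathbf e_j^{\mathrm T}\boldsymbol\varepsilon|>\delta/8.$$
Call such a regular index *noisy*. Given the curves, these events are independent, with probabilities at most $p_n=CK^\alpha/(n\delta^2)\to0$.

For $1\le2^r\le2K$, consider the blocks $(K_0-2^r,K_0]$ and $(K_0,K_0+2^r]$, intersected with $\{1,\dots,K\}$. By Chebyshev's inequality, a block contains at least $2^r/8$ noisy indices with probability at most $Cp_n2^{-r}$. By Markov's inequality, it contains at least $2^r/8$ irregular indices with probability at most $Cn^{-\gamma}\log^4n$. These bounds sum over $r$ to $o(1)$.

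So with probability tending to one, fewer than half of the votes are wrong in every interval $(m,K_0]$ and in every interval $(K_0,m]$. Then $K_0$ is the unique maximizer in the definition of $\widehat K_{\rm V}$. ∎

### S5. Proof of Theorem 4

Since $\psi_1\le1$, we have $\psi_2^{5/4}=K^{1-\nu}/(n\delta^2)^{1/2}\le K^{1-s/2}$. Hence $K\to\infty$, $\psi_2^{5/4}=o(K)$ and $\Psi_n\asymp\psi_2$. Let $d=\lfloor c_1\psi_2^{5/4}\rfloor$, where $c_1>0$ is chosen below, and put $m=K-5d$.

Take Gaussian curves with $\lambda_k=k^{-\alpha}$, and let $\rho=0$ and $\sigma=1$. Define $P_0,P_1\in\mathcal G_n$ by the slopes
$$\beta_0=\delta\sum_{k\le m}\phi_k+\tfrac12Rm^{-\nu}\phi_m,\qquad\beta_1=\delta\sum_{k\le m+4d}\phi_k.$$
Their orders are the centres of $A_0=[m-d,m+d]$ and $A_1=[m+3d,m+5d]$. The inequalities below hold with probability tending to one, with constants that do not depend on $c_1$.

We have $\|\Delta\|=O_p(n^{-1/2})$. With suitable signs, the Weyl and Davis–Kahan inequalities give
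$$\max_{k\le K}|\widehat\lambda_k-\lambda_k|=o_p(K^{-\alpha-1}),\qquad\max_{k\le K}\|\widehat\phi_k-\phi_k\|=O_p(K^{\alpha+1}/\sqrt n).$$
Given the curves, the residual sum of squares of $\mathbf U$ on $K$ components is noncentral $\chi^2_{n-K}$. With Lemma 1, this gives $cn\le\mathrm{SSE}_j\le Cn$ for all $j\le K$. Writing $\ell_j=\log\mathrm{SSE}_j$, it follows that
$$\ell_j-\ell_l\asymp K^{-\alpha}\sum_{j<k\le l}\widehat b_k^2,\qquad m-d\le j<l\le K.\tag{S.14}$$

Any flat slope $\bar\beta=\delta\sum_{k\le l}\phi_k$ with $l\le K$ satisfies, for all $k\le K$,
$$|\langle\bar\beta,\widehat\phi_k\rangle|\le\delta+\delta\sqrt K\,\|\widehat\phi_k-\phi_k\|\le2\delta.$$
The last term of (S.11) has sum of squares at most $CdK^\alpha/n\le Cd\delta^2$ over $m-d<k\le K$. So under $P_1$,
$$\ell_{m-d}-\ell_{m+5d}\le t_n:=C_1d\delta^2K^{-\alpha}.\tag{S.15}$$

Under $P_0$, consider $k\in J=(m+d,m+3d]$. The eigenvalue equation gives
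$$(\widehat\lambda_k-\lambda_m)\langle\phi_m,\widehat\phi_k\rangle=\langle\Delta\phi_m,\phi_k\rangle+O_p(K^{\alpha+1}/n),$$
uniformly in $k$. Given the $m$th scores, the leading terms are independent centered normal variables with variances of order $K^{-2\alpha}/n$. The remainder is of smaller order because $K^{4\alpha+2}=o(n)$. Since $|\widehat\lambda_k-\lambda_m|\le CdK^{-\alpha-1}$ and $d\to\infty$,
$$\sum_{k\in J}\langle\phi_m,\widehat\phi_k\rangle^2\ge cK^2/(nd).$$
By (S.11) and the triangle inequality,
$$\Big(\sum_{k\in J}\widehat b_k^2\Big)^{1/2}\ge\frac{cK^{1-\nu}}{\sqrt{nd}}-C\delta\sqrt d\ge\delta\sqrt d\,(c/c_1-C).$$
For small enough $c_1$, (S.14) now gives, under $P_0$,
$$\ell_{m+d}-\ell_{m+3d}>t_n.\tag{S.16}$$

Let $\pi_n=\min_{A_1}\mathrm{pen}_n-\min_{A_0}\mathrm{pen}_n$, which is nonrandom, and recall that $\ell_j$ is nonincreasing in $j$. If $\pi_n>t_n$, then (S.15) shows that under $P_1$ some point of $A_0$ has a smaller criterion than every point of $A_1$. If $\pi_n\le t_n$, then (S.16) shows that under $P_0$ some point of $A_1$ has a smaller criterion than every point of $A_0$. In either case $|\widehat K_{\rm IC}-K_0|>d$ with probability tending to one under one of the two distributions. The argument is unchanged if $\widehat{\mathbf U}=\mathbf U$. ∎

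## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50:381–393.

Brunel, É., Mas, A., and Roche, A. (2016). Non-asymptotic adaptive prediction in functional linear models. *Journal of Multivariate Analysis*, 143:208–232.

Comte, F. and Johannes, J. (2012). Adaptive functional linear regression. *The Annals of Statistics*, 40:2765–2797.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics*, 35:70–91.

Hilgert, N., Mas, A., and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *The Annals of Statistics*, 41:838–869.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics*, 412:108808.

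Koltchinskii, V., Löffler, M., and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *The Annals of Statistics*, 48:464–490.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23:110–133. Numbering as in arXiv:1405.2468.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

Li, Y., Wang, N., and Carroll, R. J. (2013). Selecting the number of principal components in functional data. *Journal of the American Statistical Association*, 108:1284–1294.

Mas, A. and Ruymgaart, F. (2015). High-dimensional principal projections. *Complex Analysis and Operator Theory*, 9:35–63.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

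Yan, X. and Ma, Y. (in press). Network functional linear regression. *Statistica Sinica*, doi:10.5705/ss.202024.0282.
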